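# The $K^{4/5}$ Regret of Triple-Q Is Sharp under Every Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the guarantee of Triple-Q, the model-free algorithm of Wei, Liu and Ying for Constrained Markov Decision Processes (CMDPs), can be improved by retuning it or by sharpening its analysis. We leave all six of its parameters free. For every choice, zero constraint violation on CMDPs with two steps and two actions forces regret $\Omega(\min\{K,\frac1\delta S^{1/5}K^{4/5}\})$, where $K$ is the number of episodes, $S$ the number of states, and $\delta$ Slater's constant. A suitable tuning attains this bound up to logarithmic factors. The exponent $4/5$ persists when the violation may be as large as the regret. The main obstacle is a lag in the utility Q-function, which can keep the virtual queue empty while the constraint is violated in every frame. In particular, the standard learning rates $\frac1t$ and $\frac{H+1}{H+t}$ cause linear regret or linear violation, whatever the other parameters are. Finally, feeding the queue with observed utilities changes the best exponent to exactly $3/4$.

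## 1 Introduction

Reinforcement learning systems often have to respect a safety or resource budget while they learn, and CMDPs are the standard model for this requirement [1]. Model-based algorithms achieve $\tilde O(\sqrt K)$ regret and constraint violation [2, 7]. Triple-Q [13] stores only two Q-tables, visit counts and a virtual queue. It achieves zero violation, but its regret bound is $\tilde O(K^{4/5})$. Wei, Liu and Ying ask whether this order is sharp for their algorithm.

Later work reached $\tilde O(\sqrt K)$ with other algorithms. The least-squares method of [3] stores Gram matrices and past data. PRI [14] calls Triple-Q as a subroutine and needs a well-separated CMDP. The non-stationary version of Triple-Q [12] retains the exponent $4/5$. The known lower bounds for this model [11, 14] apply to all algorithms and correspond to regret of order $\sqrt K$. They do not tell us whether $4/5$ comes from the proof, the parameters, or the algorithm.

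**Table 1: Regret with zero violation, for fixed episode length $H$ and large $K$.**

| | Algorithm | Regret |
|---|---|---|
| Earlier work | Triple-Q, published tuning [13] | $\tilde O(\frac1\delta(SA)^{1/2}K^{4/5})$ |
| | Lower bound for any algorithm [14] | $\Omega(\sqrt K)$ |
| This paper | **Triple-Q, every tuning** | $\Omega(\frac1\delta S^{1/5}K^{4/5})$ |
| | Triple-Q, retuned | $\tilde O(\frac1\delta(SA)^{1/5}K^{4/5})$ |
| | Queue fed with observed utilities, best tuning | $\tilde\Theta(K^{3/4})$ |

### 1.1 Main Contributions

We show that the exponent belongs to the algorithm. Tightness for the published parameters alone would say little, because they deliberately tighten the constraint by more than $K^{-1/5}$. We therefore allow any frame length, learning-rate offset, bonus scale, positive frame bonus, dual step size and tightening.

- We prove a lower bound that holds term by term (Theorem 1). It contains the errors from the learning rate, the bonus, the dual step, the filling of the queue and the tightening. Their balance gives $\frac1\delta S^{1/5}K^{4/5}$. So the factor $1/\delta$ and the requirement $K=\Omega(\delta^{-5})$ in [13] are also necessary.
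- It is remarked without proof in [13] that the learning rate and bonus of [5] are unsuitable for Triple-Q. We prove that this learning rate fails for every setting of the other parameters.
- We give matching upper bounds, and show that removing the lag improves the exponent to $3/4$ and no further (Theorem 2).

The closest earlier result in spirit is the algorithm-specific lower bound for unconstrained Q-learning of Li et al. [6], whose mechanism is overestimation by the maximum. Ours is a bias that occurs even in a deterministic CMDP. We borrow from [11] the device of shrinking a utility gap to order $\delta$. Our upper bounds use standard tools [5, 8, 9]; the lower bounds are the main contribution.

## 2 Problem Formulation

We use the model of [13]. An episodic CMDP has $S$ states, $A$ actions, $H$ steps, an initial distribution and step-dependent transition kernels. Its rewards $r_h(x,a)$ and utilities $g_h(x,a)$ are deterministic and lie in $[0,1]$. Let $V^\pi$ and $W^\pi$ be the expected total reward and utility of a possibly randomized policy $\pi$. For a threshold $\rho\in[0,H]$, let $V^*=\max\{V^\pi:W^\pi\ge\rho\}$. If $\pi_k$ is used in episode $k$, then

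$$\text{Regret}(K)=\mathbb E\sum_{k=1}^K(V^*-V^{\pi_k}),\qquad \text{Violation}(K)=\mathbb E\sum_{k=1}^K(\rho-W^{\pi_k}).$$

**Assumption 1 (Slater's Condition).** Some policy satisfies $W^\pi\ge\rho+\delta$.

Let $\mathcal M(S,\delta)$ be the class of CMDPs with $S$ states, $H=A=2$ and $\rho=1$ that satisfy Assumption 1. We measure an algorithm by

$$\theta=\frac1K\sup_{\mathcal M(S,\delta)}\max\Big\{\text{Regret}(K),\ \frac{\text{Violation}(K)}{\delta}\Big\}.\tag{1}$$

If the algorithm has zero violation on this class, then $K\theta$ is its worst-case regret.

## 3 Triple-Q and Its Tunings

A *tuning* consists of six parameters:

- a frame length $L\in\{1,\dots,K\}$;
- an offset $\chi\ge0$, which gives the learning rate $\alpha_t=\frac{\chi+1}{\chi+t}$;
- a bonus scale $\beta\ge0$, which gives the bonus $b_t=\beta\sqrt{\alpha_t}$;
- a frame bonus $\nu>0$;
- a dual scale $\eta>0$;
- a tightening $\epsilon\in[0,1]$. On $\mathcal M(S,\delta)$, a larger value would demand more utility than an episode can give.

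The tuning may depend on $K,S,A,H,\rho$ and $\delta$.

**Algorithm 1: Triple-Q [13] with free parameters.**

1. Set all entries of $Q_h$ and $C_h$ to $H$. Set the visit counts, $Z$ and $\bar C$ to zero.
2. At step $h$ of an episode, play an action $a_h$ that maximizes $Q_h(x_h,a)+\frac Z\eta C_h(x_h,a)$. Ties go to the lowest-numbered action. Read $V_h=Q_h(x_h,a_h)$ and $W_h=C_h(x_h,a_h)$. Put $V_{H+1}=W_{H+1}=0$.
3. Add $W_1$ to $\bar C$.
4. For each $h$, increase the count of $(h,x_h,a_h)$, call it $t$, and update the visited entries:
$$Q_h\leftarrow(1-\alpha_t)Q_h+\alpha_t(r_h+V_{h+1}+b_t),\qquad C_h\leftarrow(1-\alpha_t)C_h+\alpha_t(g_h+W_{h+1}+b_t).$$
5. After every $L$ episodes, reset the counts and add $\nu$ to every $Q$-entry. Wherever $Q_h(x,a)\ge H$ or $C_h(x,a)\ge H$, set both to $H$ (the *cap*). Then set $Z\leftarrow(Z+\rho+\epsilon-\bar C/L)^+$ and $\bar C\leftarrow0$.

The published tuning has $L=K^{0.6}$, $\chi=\eta=K^{0.2}$, $\beta=\tilde\Theta(1)$ and $\nu,\epsilon=\tilde\Theta(K^{-0.2})$.

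**Theorem 1.** There are absolute constants $c>0$ and $S_0$ with the following property. Let $K\ge1$, $0<\delta\le\frac14$ and $S\ge S_0$. When $\delta=\frac14$, any $S\ge2$ is allowed. Every tuning of Triple-Q satisfies

$$\theta\ge c\min\left\{1,\ \frac1\eta+\frac1\delta\left(\frac1{\chi+1}+(1+\beta)\sqrt{\frac{S(\chi+1)}L}+\frac{L\eta}{\delta K}+\epsilon\right)\right\}.\tag{2}$$

Consequently,

$$K\theta\ge c\min\Big\{K,\ \frac1\delta(1+\beta)^{2/5}S^{1/5}K^{4/5}\Big\}.\tag{3}$$

Taking $\chi=0$ or $\chi=H$ in (2) gives the claim about the standard learning rates.

## 4 Proof of the Main Theorem

### 4.1 Notation

There are $J=\lfloor K/L\rfloor$ complete frames, and they contain at least $K/2$ episodes. The remaining episodes form frame $J+1$. Let $Z_T$ be the queue length during frame $T$, and put

$$\Gamma=(1+\beta)\sqrt{\chi+1},\qquad \sigma=\Gamma/\sqrt L.$$

For a sequence $y_1,y_2,\dots$, define

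$$\bar y_t=\frac1t\sum_{i\le t}y_i,\qquad \hat y_t=\sum_{i\le t}\alpha_t^iy_i,\qquad\text{where }\ \alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j).$$

Since $\alpha_1=1$, an entry updated $t\ge1$ times in the current frame equals $\hat y_t$, where the $y_i$ are its targets in that frame. In particular, updated step-2 entries equal $r_2+B_t$ and $g_2+B_t$, where $B_t=\hat b_t$. An entry not yet updated in the current frame is *stale*. Stale entries are at most $2$. Appendix B contains the facts we need about these averages (Lemmas 10–12).

We assume $\theta\le\theta_0$ for a sufficiently small absolute constant $\theta_0$, since otherwise there is nothing to prove. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $\theta_0$ or $S_0$. States not mentioned in a construction are unreachable.

### 4.2 Regret

#### 4.2.1 Outline of the Regret Analysis

- **Step 1.** Very short frames and almost constant bonuses cause linear regret (Lemma 1).
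- **Step 2.** A suitable reward gap makes Triple-Q repeat the same exploration in every frame. This gives $\sigma\lesssim\theta$ (Lemmas 2 and 3).
- **Step 3.** A reward gap of order $1/\eta$ makes the queue overshoot repeatedly. This gives $1/\eta\lesssim\theta$ (Lemmas 4 and 5).

#### 4.2.2 Detailed Proof

**Lemma 1.** We have $L\ge1/(4\theta)$, $B_L<\frac34$ and $\beta\ge B_L+\frac18$.

*Proof.* Let all utilities be $1$, and use one initial state. There, action 1 earns $\frac12$ and leads to $x^-$. Action 2 earns $0$ and leads to $x^+$ with probability $\frac34$, and otherwise to $x^-$. At step 2, both actions earn $1$ at $x^+$ and $0$ at $x^-$. Each play of action 1 at step 1 costs regret $\frac14$.

All $C_2$-entries stay at least $1$, so all $C_1$-entries stay at least $2$. Hence $Z$ stays zero. By the cap, every frame starts with both $Q_1$-entries equal to $2$, and therefore with action 1. This gives $\theta\ge1/(4L)$.

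All $Q_2$-entries stay at least $\min\{2,B_L\}$. So the $Q_1$-entry of action 1 stays at least $\min\{2,\frac12+2B_L\}$. If $B_L\ge\frac34$, action 2 is never played at step 1 and $\theta\ge\frac14$, a contradiction.

Suppose that $\beta<B_L+\frac18$. Fix a complete frame, and draw in advance the outcomes of its first 16 plays of action 2 at step 1. With probability $4^{-16}$, all are $x^-$. A visit to $x^-$ reads the larger $Q_2$-entry and replaces it by a number at most $\beta$. So only the first two visits of the frame can read more than $\beta$, and they read at most $2$.

The weights $\alpha_{16}^i$ are nondecreasing in $i$. After the 16th play, the entry of action 2 is therefore at most $2\beta+2\cdot\frac2{16}<\frac12+2B_L$, and this action is not played again in the frame. Since $L\ge32$, the expected regret of the frame is at least $4^{-16}L/8$. This contradicts $\theta\le\theta_0$. ∎

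In particular $\beta\ge\frac18$, so $B_t$ is strictly decreasing by Lemma 11. The next construction prescribes how often each action is played in a frame.

**Lemma 2.** Let $1\le m<n$ and $m+n=L$, with $B_m<2$ and $B_m-B_n\le1$. Choose

$$0<\xi<\min\{\nu,\tfrac12(B_{n-1}-B_n)\},\qquad \Delta=B_m-B_n-\xi\ \ge\ \tfrac12(B_m-B_n).$$

Suppose there is a single step-2 state, where actions 1 and 2 earn $0$ and $\Delta$, and action 1 has at least the utility of action 2. As long as $Z$ has remained zero, the step-2 actions of every frame begin with action 1, and include action 1 at most $m$ times and action 2 at most $n$ times.

*Proof.* We show by induction that every frame starts with $Q_2(1)\ge Q_2(2)>B_m$. This holds initially, and it makes action 1 the first action.

Call $m$ and $n$ the quotas of the two actions. After $i\ge1$ plays, their entries are $B_i$ and $B_m+(B_i-B_n-\xi)$, respectively. So an action below its quota has an entry above $B_m$, and an action at its quota has an entry at most $B_m$. Since the quotas sum to $L$, neither is exceeded.

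A complete frame thus ends with $Q_2(1)=B_m$, $Q_2(2)=B_m-\xi$ and $C_2(1)\ge C_2(2)$. Adding $\nu>\xi$ lifts both $Q_2$-entries above $B_m$. The cap applies to action 1 whenever it applies to action 2, so it preserves the claim. ∎

**Lemma 3.** We have $\sigma\lesssim\theta$.

*Proof.* Take $m=\lceil L/3\rceil$ and $n=L-m$. By Lemmas 1 and 11, $B_m\le\sqrt3B_L<2$ and $B_m-B_n\le(\sqrt3-1)B_L<1$. Use Lemma 2 with all utilities equal to $1$ and zero reward at step 1. Then $Z$ stays zero, and the regret is at least $\Delta mJ\ge\Delta K/6$. Since $n-m\ge L/4$, Lemma 11 gives

$$\frac{b_LL}{8(\chi+L)}\le b_m-b_n\le4(B_m-B_n)\le8\Delta\le48\theta.$$

If $\chi\ge L$, then $b_L\ge\beta/\sqrt2$, and Lemma 1 yields

$$\tfrac18\le\beta-b_L\le\beta(1-\alpha_L)\le\frac{\beta L}{\chi+L}\lesssim\theta,$$

a contradiction. Hence $\chi<L$, and $\beta\sqrt{(\chi+1)/(2L)}\le b_L\lesssim\theta$. Finally, $1+\beta\le9\beta$. ∎

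We now introduce CMDPs $D(\gamma,\kappa,s)$ with an active constraint. Here $\gamma\in(0,1]$, $\kappa\in[2\delta,1]$ and $1\le s\le S$.

- The initial state is uniform over $s$ states.
- In each of them, action 1 has (reward, utility) $(0,\kappa)$, and action 2 has $(\gamma,0)$.
- There is one step-2 state, where both actions have $(0,1-\kappa q)$. Unless stated otherwise, $q=\frac18$.

The constraint requires action 1 with probability at least $q$. Its slack is $\kappa(1-q)\ge\delta$. The run is deterministic when $s=1$.

Let $Lp_T$ be the number of episodes of frame $T$ that start with action 1, and let $\bar p$ be the fraction of all $K$ episodes that do. The regret is $K\gamma(\mathbb E\bar p-q)$ and the violation is $K\kappa(q-\mathbb E\bar p)$. Therefore

$$q-\frac{\delta\theta}\kappa\le\mathbb E\bar p\le q+\frac\theta\gamma,\qquad\text{and also}\qquad\Big|\bar p-\frac1J\sum_{T\le J}p_T\Big|\le\frac1J.\tag{4}$$

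We use the rescaled quantities

$$z_T=\frac{Z_T}\kappa,\qquad\tilde\eta=\frac\eta{\kappa^2},\qquad\tilde\epsilon=\frac\epsilon\kappa,\qquad d=q+\tilde\epsilon,\qquad\tau=\frac{32\sqrt s\,\sigma}\kappa.$$

Call $(\kappa,s)$ *admissible* if $\tau\le\frac1{400}$. By Lemma 3, $(1,1)$ is admissible.

**Lemma 4.** The following hold in $D(\gamma,\kappa,s)$.

(a) For $T\le J$, we have $z_{T+1}=(z_T+d-p_T-e_T)^+$ with $0\le e_T\le\tau$.

(b) For $T\le J+1$, if $z_T\le\gamma\tilde\eta/2$, then $p_T\le3\tau/\gamma$.

(c) For $T\le J$, if $z_T\ge2\gamma\tilde\eta$, then $p_T\ge1-3\tau/\gamma$.

*Proof.* The total reward and utility of an episode depend only on its first action. Define the *excess* of a step-1 entry as the entry minus the corresponding total. Updates leave it nonnegative by Lemma 12, and so does line 5 of the algorithm.

In one frame, a pair visited $N\ge1$ times is read with total excess at most $2+20\Gamma\sqrt N$, again by Lemma 12. There are $2s$ pairs. So, for each table, the excesses read in a frame sum to at most $22\Gamma\sqrt{2sL}\le\kappa\tau L$. Defining $\kappa Le_T$ as this sum for the utility table gives (a).

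Put $\mu=z_T/\tilde\eta$, so that $Z_T/\eta=\mu/\kappa$. Without the excesses, the score of action 1 minus that of action 2 would be $\mu-\gamma$. Whenever the worse action is played, its score must have excess at least $|\mu-\gamma|$. The number of such plays is therefore at most $(1+\mu)\tau L/|\mu-\gamma|$. This is at most $3\tau L/\gamma$ in both (b) and (c). ∎

**Lemma 5.** We have $1/\eta\lesssim\theta$ and $1/J\lesssim\theta$. For every admissible $(\kappa,1)$,

$$\tilde\eta<2Jd.\tag{5}$$

*Proof.* First, $J\ge2$. Otherwise use $D(1,1,1)$ with $q=\frac34$, whose slack is $\frac14\ge\delta$. The first frame contains more than half of the episodes, so $\bar p\le\frac12+3\tau$. This contradicts (4).

Next use $D(\gamma,1,1)$ with $\gamma=\min\{1,1/(32\eta)\}$. We claim that $\gamma\lesssim\theta$. This follows from Lemma 3 if $3\tau/\gamma>\frac1{64}$, so assume otherwise. In a complete frame, Lemma 4 then gives

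$$z_T=0\ \Rightarrow\ p_T\le\tfrac1{64},\qquad z_T\ge\tfrac1{16}\ \Rightarrow\ p_T\ge\tfrac{63}{64}.$$

Call a complete frame *low* if $p_T<\frac15$. Every low frame has $z_{T+1}\ge\frac1{16}$, as the following two cases show.

- If $d\ge\frac13$, then $z_{T+1}\ge\frac13-\frac15-\frac1{64}>\frac1{16}$.
- If $d<\frac13$, induction shows that $z_T=0$ for odd $T$ and $z_T\in[\frac3{32},\frac13]$ for even $T$. Only odd frames are low.

Pair each low frame $T<J$ with its successor, which has $p_{T+1}\ge\frac{63}{64}$. Frame 1 is low. Attach to its pair frame $J+1$, and also frame $J$ if it is low. Each group has at most four frames and so has average at least $\frac15$. The ungrouped frames are not low. Hence $\bar p\ge\frac15$, and (4) gives $\gamma\lesssim\theta$. Since $\theta$ is small, $\gamma=1/(32\eta)$, and thus $1/\eta\lesssim\theta$.

If (5) fails, then in $D(1,\kappa,1)$ we have $z_T\le Jd\le\tilde\eta/2$ throughout. Lemma 4(b) gives $\bar p\le6\tau<\frac1{16}$, contradicting (4). Finally, (5) with $\kappa=1$ gives $1/J\le3/\eta\lesssim\theta$. ∎

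### 4.3 Constraint Violation

#### 4.3.1 Outline of the Constraint Violation Analysis

The tightening has to cover three deficits: the utility lost while the queue fills, the bonus contained in $\bar C$, and the lag of $C_1$ behind the current policy. The first two can be read from the queue recursion (Lemma 6). They differ between CMDPs, so a tightening that covers them on one CMDP causes regret on another (Lemmas 7 and 8).

For the lag (Lemma 9), we make the action with high utility slightly worse in reward. Triple-Q then plays it more often early in a frame than late. The sum $\bar C$ gives too much weight to the early episodes, so the queue sees no violation.

#### 4.3.2 Detailed Proof

**Lemma 6.** For admissible $(\kappa,s)$, the run on $D(1,\kappa,s)$ satisfies

$$\min\Big\{\frac1{16},\frac{\tilde\eta}{4J}\Big\}+\frac1J\sum_{T\le J}\mathbb Ee_T\le\tilde\epsilon+\frac{\delta\theta}\kappa+\frac1J.$$

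*Proof.* By Lemma 5, $\tilde\eta\ge\eta\ge4$. If $z_T\le\tilde\eta/2$, the increment $d-p_T-e_T$ is at least $\frac18-4\tau\ge\frac1{16}$. Otherwise it is at least $-1$, so $z_{T+1}\ge\tilde\eta/4$. The truncation at zero therefore never acts, and

$$\sum_{T\le J}(d-p_T-e_T)=z_{J+1}\ge\min\{J/16,\ \tilde\eta/4\}.$$

Take expectations and apply (4). ∎

**Lemma 7.** For admissible $(\kappa,1)$, we have $\epsilon+\frac\eta{\kappa J}\lesssim\kappa\theta+\sigma$.

*Proof.* Use $D(\frac1{64},\kappa,1)$. Let $T_0$ be the last complete frame with $z_{T_0}<\tilde\eta/32$. It exists because $z_1=0$. All later complete frames have $p_T\ge\frac12$ by Lemma 4(c). Summing Lemma 4(a) gives

$$\sum_{T<T_0}p_T\ge(T_0-1)(d-\tau)-\frac{\tilde\eta}{32}.$$

Put $d'=\min\{d,\frac12\}$. The left side is nonnegative, so we may multiply the right side by $d'/d$. Adding the later frames gives

$$\sum_{T\le J}p_T\ge(J-1)(d'-\tau)-\frac{d'\tilde\eta}{32d}.$$

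By (4) and $1/J\lesssim\theta$,

$$d'\le\frac18+\frac{d'\tilde\eta}{32dJ}+\tau+O(\theta).\tag{6}$$

By (5), the second term is at most $\frac1{32}$. So $d'<\frac12$, which means $d=d'$, and (5) gives $\tilde\eta<J$. Now (6) and Lemma 6 read

$$\tilde\epsilon\le\frac{\tilde\eta}{32J}+\tau+O(\theta),\qquad\frac{\tilde\eta}{16J}\le\tilde\epsilon+O(\theta).$$

Together they give $\tilde\epsilon+\tilde\eta/J\lesssim\theta+\tau$. Multiply by $\kappa$. ∎

**Lemma 8.** For admissible $(1,s)$, we have $\sqrt s\,\sigma\lesssim\epsilon+\delta\theta+1/J$.

*Proof.* Consider an episode in a complete frame of $D(1,1,s)$. Let $N$ count the earlier episodes of that frame with the same initial state, so $\mathbb EN\le L/s$. By Lemma 12, the utility entry read at step 1 has excess at least $b_{N+1}$, unless it is stale. At most $2s$ of these readings per frame are stale.

Put $w=\sqrt{s(\chi+1)/L}$, which is less than $\frac18$ by admissibility. Since $b_t$ is convex and decreasing in $t$, Jensen's inequality gives

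$$\mathbb Ee_T\ge\frac{\beta w}{\sqrt{1+w^2}}-\frac{2s\beta}L\ge\frac{\beta w}2\ge\frac{\sqrt s\,\sigma}{18}.$$

Now apply Lemma 6. ∎

**Lemma 9.** We have $\frac1{\chi+1}\lesssim\delta\theta+\sigma+\epsilon+1/J$.

*Proof.* Take $m=\lceil L/300\rceil$, $n=L-m$ and $p=m/L$. Since $(\chi+1)/L\le\sigma^2$ and $\sigma$ is small,

$$p\le\tfrac14,\qquad 2\chi\le L,\qquad\frac{\chi+m}{\chi+n}\le\frac1{256},\qquad B_m\le\tfrac12.$$

Use one state at each step.

- At step 1, actions 1 and 2 earn $1$ and $0$. Both have utility $1-\zeta$, where $\zeta\in[0,\frac12]$ is chosen below.
- At step 2, the rewards are those of Lemma 2. Actions 1 and 2 have utilities $1$ and $0$.

The slack is at least $\frac12$. Fix a complete frame up to which $Z$ has remained zero. Let $y_j\in\{0,1\}$ be the step-2 utility in its $j$th episode. By Lemma 2, $y_1=1$ and $\bar y_L=p$.

**Step 1: the early episodes have more utility.** We claim that

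$$\bar y_j\ge p+\frac{L-j}{2400L}-\frac{\chi+1}j\qquad(1\le j\le L).\tag{7}$$

Suppose the first $j$ episodes contain $i$ plays of action 1 and $l$ plays of action 2 at step 2. Then $1\le i\le m$ and $l\le n$. If $l\le1$, then $\bar y_j\ge\frac12$ and (7) holds.

Otherwise, the greedy choice at the $l$th play of action 2 implies $B_i\le B_{l-1}+\Delta$. Thus $B_i-B_m\le B_{l-1}-B_n$, and Lemma 11 gives

$$b_i-b_m\le8(b_{l-1}-b_n).$$

Put $u=\frac{\chi+i}{\chi+m}$ and $v=\frac{\chi+l-1}{\chi+n}$. Dividing by $b_m$ and using $b_n/b_m\le\frac1{16}$ gives $u^{-1/2}\le\frac12(1+v^{-1/2})$. Squaring and using convexity, we get

$$\frac vu\le\frac{1+v}2\le1.$$

Let $P=\frac{\chi+m}{2\chi+L}$, which lies in $[p,\frac12]$. Then

$$\bar y_j+\frac{\chi+1}j\ \ge\ \frac{\chi+i}{2\chi+j-1}=\frac{P}{P+(1-P)v/u}\ \ge\ P+\frac{P(1-P)(1-v)}2.$$

Also $v\le Pu+(1-P)v=\frac{2\chi+j-1}{2\chi+L}$, so $1-v\ge\frac{L-j}{2L}$. Since $P(1-P)\ge\frac1{600}$, claim (7) follows.

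**Step 2: almost all episodes update the same step-1 entry.** Let $N_2$ count the plays of action 2 at step 1 in this frame. The $Q_1$-entry of action 1 is always at least $1$. After $t\ge1$ plays, the entry of action 2 is at most $\frac12+\hat E_t$, in the notation of Lemma 12. Hence $\hat E_t\ge\frac12$ for $1\le t<N_2$.

If $N_2\ge1$, Lemma 12 gives $(N_2-1)/2\le20\Gamma\sqrt{N_2-1}$. Therefore $N_2\lesssim\Gamma^2=\sigma^2L$. In particular, $N=L-N_2$ is at least $L/2+1$.

**Step 3: the queue overestimates the utility.** Let $y'_1,\dots,y'_N$ be the subsequence of $y$ from the episodes that start with action 1. Then $\bar y'_j\ge\bar y_j-N_2/j$. Combine this with (7), with $\bar y'_j\ge0$, and with $\min\{1,x\}\le\sqrt x$. The result is

$$\bar y'_j\ge p+\frac{N-j}{2400L}-O\Big(\frac\Gamma{\sqrt j}\Big).$$

By Lemma 10(c) and (a),

$$\sum_{t\le N}\hat y'_t=N\sum_{j\le N}\alpha_N^j\bar y'_j\ge Np+\frac{N(N-1)}{2400L(\chi+2)}-O(\Gamma\sqrt N).$$

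Every $C_1$-entry is at least $1-\zeta$. After $t\ge1$ plays, the entry of action 1 is at least $1-\zeta+\hat y'_t$. Thus $\bar C\ge L(1-\zeta)+\sum_{t<N}\hat y'_t$, where the omitted term $\hat y'_N$ is at most $1$. Therefore

$$\frac{\bar C}L\ge1-\zeta+p+\frac{c_1}{\chi+1}-c_2\sigma,\tag{8}$$

with $c_1=1/20000$ and an absolute constant $c_2$. Neither depends on $\zeta$.

**Step 4: the queue stays empty.** Choose

$$\zeta=p+\frac{c_1}{\chi+1}-c_2\sigma-\epsilon.$$

If $\zeta\le p$, the lemma already holds. Otherwise $\zeta\in(p,\frac12]$, and (8) gives $\bar C/L\ge\rho+\epsilon$. By induction over frames, $Z$ is always zero. Lemma 2 then shows that the step-2 utilities sum to at most $(J+1)m\le Kp+K/J$. Hence

$$K\delta\theta\ge\text{Violation}(K)\ge K(\zeta-p-1/J),$$

which proves the lemma. ∎

*Proof of Theorem 1.* Let $\kappa=\max\{2\delta,12800\sigma\}$. By Lemma 3, $\kappa\le1$, so $(\kappa,1)$ is admissible. Since $1/J\le\eta/(\kappa J)$, Lemmas 7 and 8 give an absolute constant $c_3\ge1$ such that

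$$\sqrt s\,\sigma\le c_3(\kappa\theta+\sigma)\quad\text{for every admissible }(1,s).\tag{9}$$

Set $S_0=\lceil4c_3^2\rceil$. For small $\theta_0$, the pair $(1,S_0)$ is admissible, and (9) gives $\sigma\le\kappa\theta$. This rules out $\kappa=12800\sigma$. So $\kappa=2\delta$ and $\sigma\le2\delta\theta$.

Take the largest admissible $s\le S$ in (9), which gives $\sqrt s\,\sigma\lesssim\delta\theta$. If $s<S$, maximality gives $\sqrt s\,\sigma\ge1/25600$, a contradiction. Thus $s=S$. With Lemmas 5, 7 and 9, and with $1/J\ge L/K$, we obtain

$$\frac1\eta\lesssim\theta,\qquad\frac1{\chi+1}+\sqrt S\,\sigma+\frac{L\eta}{\delta K}+\epsilon\lesssim\delta\theta.$$

If $\delta=\frac14$ and $2\le S<S_0$, the same bounds follow from Lemmas 3, 5, 7 and 9 with $\kappa=1$. This proves (2). Inequality (3) follows from (2) and the identity

$$\frac1\eta\cdot\frac1{\delta(\chi+1)}\cdot\Big(\frac{\sqrt S\,\sigma}\delta\Big)^2\cdot\frac{L\eta}{\delta^2K}=\frac{(1+\beta)^2S}{\delta^5K}.\qquad∎$$

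## 5 Matching Upper Bounds and Removal of the Lag

Define the *observed-utility variant* by changing line 3 of Algorithm 1 to add $\sum_hg_h(x_h,a_h)$ to $\bar C$. This is the familiar scheme that alternates a best-response learner with a dual gradient step [8]. In this section, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors polynomial in $H$ and $\log(SAK)$.

**Theorem 2.** Consider CMDPs with any $S,A,H$ that satisfy Assumption 1 with $\delta\le1$.

(a) For $K\ge\tilde\Omega(SA/\delta^5)$, a tuning of Triple-Q has $\text{Violation}(K)\le0$ and regret $\tilde O(\frac1\delta(SA)^{1/5}K^{4/5})$.

(b) For $K\ge\tilde\Omega(SA/\delta^4)$, a tuning of the observed-utility variant has $\text{Violation}(K)\le0$ and regret $\tilde O(\frac1\delta(SA)^{1/4}K^{3/4})$.

(c) Every tuning of the observed-utility variant has $K\theta=\Omega(K^{3/4})$ on $\mathcal M(2,\frac14)$.

*Proof.* We begin with (c). Lemmas 1–7 use $\bar C$ in two places only. One is that $Z$ stays zero when all utilities equal $1$, which remains true. The other is Lemma 4(a), which now holds with $e_T=0$. Lemmas 3, 5 and 7 therefore give

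$$\frac1K\le\sigma^2\cdot\frac1\eta\cdot\frac\eta J\lesssim\theta^4.$$

For (a) and (b), take $\nu=H$, $\beta=H\sqrt{2\log(2SAHK^2)}$, $\chi\ge H$ and $L\ge SA$. Every frame then starts with all entries equal to $H$. Within a frame, all entries and targets lie in $[0,G]$, where $G=H(2+\beta)$.

Let $\mathbb E_T$ denote expectation given the history before frame $T$. Let $v_T$ and $w_T$ be the conditional expected reward and utility per episode in that frame, and put $\lambda_T=Z_T/\eta$. For a target accuracy $\omega\le\delta/5$, we will arrange that

$$V^\pi-v_T+\lambda_T(W^\pi-w_T)\le(1+\lambda_T)\omega\ \text{ for all }\pi,\qquad|\mathbb E_T\bar C/L-w_T|\le\omega.\tag{10}$$

**Step 1: learning within a frame.** We follow [5]. The table $F_h=(Q_h+\lambda_TC_h)/(1+\lambda_T)$ performs optimistic Q-learning for the rewards $(r+\lambda_Tg)/(1+\lambda_T)\in[0,1]$. Let $F_h^*$ and $U_h^*$ be the optimal action-value and value functions for these rewards. Let $\phi_{k,h}$ be the value of $F_h$ read in episode $k$, minus $U_h^*$ at the current state, with $\phi_{k,H+1}=0$. After visits in episodes $k_1,\dots,k_t$,

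$$(F_h-F_h^*)(x,a)=\sum_{i\le t}\alpha_t^i(\phi_{k_i,h+1}+M_i+b_i).$$

Here $M_i$ is $U^*_{h+1}$ at the next state minus its conditional mean, so $|M_i|\le H$. We have $\sum_i(\alpha_t^i)^2\le\alpha_t$. By Azuma's inequality and a union bound, with probability at least $1-1/K$ all the sums $\sum_i\alpha_t^iM_i$ have absolute value at most $b_t$. On this event, induction gives $F_h\ge F_h^*$ and $\phi_{k,h}\ge0$, and the display is at most $\sum_i\alpha_t^i\phi_{k_i,h+1}+3b_t$.

Let $\Phi_h=\sum_k\phi_{k,h}$, and let $\Psi_h$ be the sum of the gaps $U_h^*-F_h^*$ of the played pairs. Lemma 10(b) gives $\sum_{t\ge i}\alpha_t^i\le1+1/\chi$. Hence

$$\Phi_h+\Psi_h\le(1+1/\chi)\Phi_{h+1}+HSA+6\beta\sqrt{(\chi+1)SAL}.$$

Iterating over $h$ gives $\sum_h\Psi_h=\tilde O(\sqrt{SA\chi L})$. The expectation of $\sum_h\Psi_h$ is the regret of the frame for the combined rewards, and the failure event adds at most $H^2$. So the first bound in (10) holds with accuracy $\tilde O(\sqrt{SA\chi/L})$.

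**Step 2: the error in $\bar C$.** For the variant, the second error in (10) is zero. For Triple-Q, Lemma 10(b) shows that the $n$ readings of an entry and its $n$ targets have sums that differ by at most $G+nG/\chi$. Summing over entries and telescoping over $h$, we find that $\bar C$ differs from the observed utility of the frame by at most

$$H\big(GSA+GL/\chi+2\beta\sqrt{(\chi+1)SAL}\big).$$

Thus (10) holds for Triple-Q with $\chi=\tilde\Theta(1/\omega)$ and $L=\tilde\Theta(SA/\omega^3)$. For the variant, it holds with $\chi=H$ and $L=\tilde\Theta(SA/\omega^2)$.

**Step 3: Lyapunov drift.** This is the standard drift argument [9, 13]. Set $\epsilon=3\omega$ and $\eta=G^2\delta/(2H\omega)$. Mixing an optimal policy with the policy of Assumption 1 gives $\pi$ with $W^\pi\ge\rho+5\omega$ and $V^\pi\ge V^*-5H\omega/\delta$. By (10),

$$\frac{\mathbb E_T[Z_{T+1}^2-Z_T^2]}{2\eta}\le\lambda_T(W^\pi-w_T-\omega)+\frac{G^2}{2\eta}\le v_T-V^*+\frac{7H\omega}\delta.$$

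Let $\bar v$ and $\bar w$ be the expected averages over the complete frames. Summing gives

$$\frac{(\mathbb EZ_{J+1})^2}{2\eta J}\le\bar v-V^*+\frac{7H\omega}\delta.\tag{11}$$

In particular, $\bar v\ge V^*-7H\omega/\delta$.

Suppose that $u=\rho+\omega-\bar w$ is positive. The queue recursion gives $\mathbb EZ_{J+1}\ge J(u+\omega)$. Mixing the average played policy with the policy of Assumption 1 gives $\bar v-V^*\le Hu/\delta$. Substituting both into (11) yields $J<7G^2/\omega^2$.

So $J\ge7G^2/\omega^2$ guarantees $\bar w\ge\rho+\omega$. The surplus $JL\omega\ge HL$ then covers the violation of the incomplete frame, whose regret is at most $HL\le\omega K$. The total regret is at most $8H\omega K/\delta$. The condition on $J$ permits $\omega=\tilde\Theta((SA/K)^{1/5})$ in (a) and $\omega=\tilde\Theta((SA/K)^{1/4})$ in (b). ∎

## 6 Conclusions

This paper showed that the best tuning of Triple-Q has regret $\tilde\Theta(\frac1\delta S^{1/5}K^{4/5})$ under zero violation on two-step, two-action CMDPs. The lag of the utility estimate accounts for the difference between the exponents $4/5$ and $3/4$. Without the lag, repeated exploration and the slow queue still force $K^{3/4}$.

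These bounds concern Triple-Q and one variant, not all model-free algorithms. As usual for worst-case bounds, the hard CMDP depends on $K$ and on the tuning. We have not treated $\nu=0$ or other families of learning rates, and we have not determined the sharp dependence on $A$ and $H$.

## Appendix A: Notation Table

| Notation | Definition |
|---|---|
| $L,\chi,\beta,\nu,\eta,\epsilon$ | The six parameters of a tuning |
| $\theta$ | Worst-case loss per episode, defined in (1) |
| $J$ | Number of complete frames |
| $\Gamma,\ \sigma$ | $(1+\beta)\sqrt{\chi+1}$ and $\Gamma/\sqrt L$ |
| $\bar y_t,\ \hat y_t$ | Uniform and learning-rate averages of $y_1,\dots,y_t$ |
| $B_t$ | Averaged bonus $\hat b_t$ |
| $z_T,\ p_T,\ e_T$ | Rescaled queue, frequency of action 1, and utility excess in $D(\gamma,\kappa,s)$ |

## Appendix B: Useful Lemmas

Part (c) of the first lemma says that the two averaging operations commute. This is an instance of the commutativity of Hausdorff means [4, 10]. We give a direct proof.

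**Lemma 10.** The following hold for every $\chi\ge0$.

(a) The weights $\alpha_t^1\le\dots\le\alpha_t^t=\alpha_t$ sum to one. Moreover, $\sum_i\alpha_t^i(t-i)=\frac{t-1}{\chi+2}$ and $\sum_i\alpha_t^ii^{-1/2}\le2t^{-1/2}$.

(b) $\chi\sum_{t\le n}\hat y_t+n\hat y_n=(\chi+1)\sum_{t\le n}y_t$.

(c) $\sum_{t\le n}\hat y_t=n\sum_{j\le n}\alpha_n^j\bar y_j$.

*Proof.* The weights sum to one because $\alpha_1=1$, and $\alpha_t^{i+1}/\alpha_t^i=(\chi+i)/i\ge1$. The first moment $m_t=\sum_i\alpha_t^i(t-i)$ satisfies $m_1=0$ and $m_t=\frac{t-1}{\chi+t}(m_{t-1}+1)$, which gives its value. Since the weights are nondecreasing, $\sum_i\alpha_t^ii^{-1/2}\le\frac1t\sum_{i\le t}i^{-1/2}\le2t^{-1/2}$.

For (b), sum the recursion $(\chi+t)\hat y_t=(t-1)\hat y_{t-1}+(\chi+1)y_t$ over $t$.

For (c), put $u_n=\frac1n\sum_{t\le n}\hat y_t$, and substitute $\hat y_n=nu_n-(n-1)u_{n-1}$ into (b). This gives $u_n=(1-\alpha_n)u_{n-1}+\alpha_n\bar y_n$, which unrolls to (c). ∎

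The first assertion of the next lemma appears in [13], following [5].

**Lemma 11.** We have $b_t\le B_t\le\min\{\beta,2b_t\}$. For $s\le t$,

$$B_s\le\sqrt{t/s}\,B_t,\qquad\tfrac14(b_s-b_t)\le B_s-B_t\le2(b_s-b_t).$$

*Proof.* Assume $\beta>0$. As an average of $b_1,\dots,b_t$, the number $B_t$ lies in $[b_t,\beta]$. For $t\ge2$ we have $b_{t-1}\le b_t\big(1+\frac1{2(\chi+t-1)}\big)$. Induction then gives

$$B_t\le\alpha_tb_t+2(1-\alpha_t)b_{t-1}\le\frac{\chi+2t}{\chi+t}\,b_t\le2b_t.$$

Put $R_t=B_t-b_{t+1}$. Then $B_t-B_{t+1}=\alpha_{t+1}R_t$ and $R_t=(1-\alpha_t)R_{t-1}+(b_t-b_{t+1})$. Hence

$$R_t=\sum_{i\le t}\alpha_t^i\,\frac{b_i-b_{i+1}}{\alpha_i}.$$

With $x=\chi+i\ge1$,

$$\frac{b_i-b_{i+1}}{b_i}=\frac1{x+1+\sqrt{x(x+1)}}\in\Big[\frac1{4x},\frac1{2x}\Big].$$

It follows that

$$\frac{B_t}{4(\chi+t+1)}\le B_t-B_{t+1}\le\frac{B_t}{2(\chi+t+1)}.$$

The left side is at least $\frac14(b_t-b_{t+1})$, and summing gives the lower bound. The right inequality implies $B_{t+1}/B_t\ge b_{t+1}/b_t$. Thus $B_s\le B_tb_s/b_t$, which gives the other two bounds. ∎

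**Lemma 12.** Let $H=2$, with two actions and a single step-2 state. Fix a frame and a step-1 state-action pair. In the episode of its $i$th visit, put $E_i=V_2-r_2+b_i$. Then $\hat E_t\ge B_t$, and

$$\sum_{t\le n}\hat E_t\le20\Gamma\sqrt n$$

for every $n$ up to the number of visits. The same holds for $E_i=W_2-g_2+b_i$.

*Proof.* A step-2 entry never falls below the corresponding reward or utility. So $E_i\ge b_i$, which gives the first claim.

A step-2 reading exceeds that reward or utility by at most $2$ if it is stale, which happens at most twice per frame. Otherwise it exceeds it by $B_t$ for some $t$, and each $t$ occurs at most once per action. Using $B_t\le2b_t$ and $b_t\le\beta\sqrt{(\chi+1)/t}$, we get

$$\sum_{i\le j}E_i\le4+2\sum_{t\le j}B_t+\sum_{t\le j}b_t\le10\Gamma\sqrt j.$$

Thus $\bar E_j\le10\Gamma/\sqrt j$, and Lemma 10(c) and (a) complete the proof. ∎
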